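# The Hardness of Choosing ε in Networks of Advertising Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cummings, Ligett, Pai and Roth showed that, in equilibrium, stronger differential privacy can hurt a consumer and tell an advertiser more about her. We determine how far these effects can go when their game is composed with itself, so that each ad leads the consumer to another market, with a fresh value and type. We assume that payoffs are bounded, that value distributions are $\alpha$-strongly regular, and that the consumer weakly prefers the ad meant for high types.

There is a sharp threshold at $\epsilon^*=\ln\frac1{1-\alpha}$. If the regulator's range of privacy levels extends above $\epsilon^*$, then $n$ markets from a fixed finite catalog can reverse the effect of privacy $2^{\Omega(n)}$ times, each time by a constant amount. Choosing $\epsilon$ to maximize consumer welfare within an additive constant is then NP-hard, although the equilibrium at each $\epsilon$ is unique under a tie-breaking convention. If the range stays at or below $\epsilon^*$, welfare in a canonical equilibrium has polynomial total variation, and a near-optimal level on an exponentially fine grid can be found by solving polynomially many single markets.

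Under the original monotone hazard rate assumption ($\alpha=1$) the threshold is infinite. Even so, if the first good may be exponentially cheap, leakage can swing exponentially often between nearly zero and the capacity of the channel, and it is NP-hard to decide whether it ever becomes large.

## 1 Introduction

A regulator who requires differential privacy must choose a value of $\epsilon$. If the data were fixed, she would at least know the direction of each effect: a smaller $\epsilon$ would reveal less. Purchase data are not fixed. Consumers shop with their future ads in mind, and sellers set prices accordingly. Cummings, Ligett, Pai and Roth (2015), henceforth CLPR, showed that these responses can overturn the direct effect of noise. They concluded that privacy policies should be evaluated in equilibrium.

The curves in their main example are nevertheless simple. Leakage rises and then falls, and a regulator who knew the market could plot it and choose a point. This leaves two questions. How many times can the effect of privacy change direction? And can a regulator who knows every primitive, and can compute the equilibrium at any given $\epsilon$, find a good one?

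We study these questions by opening up one parameter of the CLPR game, the consumer's gain $\delta$ from seeing the better ad. An ad is valuable partly because it brings the consumer to a seller. Her purchase from that seller is also tracked and determines another ad. We therefore let each ad lead to a further copy of the game, with all copies subject to the same $\epsilon$. Values and types are independent across markets, so information never accumulates. Markets interact only through the consumer's continuation payoff.

The answers depend on the shape of demand. A distribution is *$\alpha$-strongly regular* if its virtual value increases at rate at least $\alpha$. The case $\alpha=1$ is the hazard rate assumption of CLPR. Put
$$\epsilon^*=\ln\frac1{1-\alpha}.$$
Fix a compact interval of positive privacy levels. For acyclic networks with bounded payoffs, in which the consumer weakly prefers the ad meant for high types, we prove the following.

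1. **Above the threshold, choosing $\epsilon$ is NP-hard** (Proposition 2). It is hard to distinguish two cases. In one, more privacy always helps the consumer and the first advertiser learns almost nothing. In the other, some weaker privacy level raises her welfare by a constant and reveals as much as the channel can carry. The markets come from a fixed finite catalog, and the equilibrium is unique under a tie-breaking convention.
2. **At or below the threshold, it is easy** (Proposition 1). Welfare has polynomial total variation and can be approximately maximized with polynomially many calls to a solver for single markets. This holds for a canonical equilibrium, and hence whenever the equilibrium is unique.
3. **The number of reversals has an exact growth rate** (Proposition 3). With depth $n$ and at most $2n$ markets, the largest number of welfare reversals of a fixed size grows exponentially above the threshold. As that size tends to zero, the base tends to $(2/\alpha-1)\tanh(\epsilon_{\max}/2)$, where $\epsilon_{\max}$ is the largest level allowed.
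4. **Leakage is hard even with monotone hazard rates** (Proposition 4). On every interval of privacy levels, it can swing exponentially often between nearly zero and capacity, and bounding it is NP-hard. This needs a very cheap first good.

The threshold has an economic meaning. Below it, improving what lies behind either ad never hurts the consumer. Above it, improving the worse ad can hurt her, because of the seller's response. A pair of markets can then amplify a small difference in payoffs, and a network can use the digits of $\epsilon$ as inputs to a computation.

### 1.1 Related Literature

Differential privacy is due to Dwork, McSherry, Nissim and Smith (2006). Ghosh and Roth (2011) model a person's cost of privacy loss as linear in $\epsilon$. Hsu et al. (2014) choose $\epsilon$ by balancing accuracy against compensation that increases in $\epsilon$. Murtagh and Vadhan (2018) prove that computing the optimal composition of given privacy parameters is #P-complete, and give an approximation algorithm. Their problem involves no incentives. Ours concerns a single parameter and remains hard to approximate.

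The closest work is CLPR, whose game we use. It follows Taylor (2004), Calzolari and Pavan (2006), and Conitzer, Taylor and Wagman (2012) on the disclosure of purchase histories. Fallah, Jordan, Makhdoumi and Malekian (2024) show that a privacy constraint can lower consumer utility under price discrimination. Blume, Board and Kawamura (2007) show that noise can improve cheap talk, and Si and Zhou (2026) show that greater precision can harm a principal in costly signaling. These papers establish that noise can have an unexpected effect. We know of no earlier exponential lower bound on how often that effect changes sign, and no hardness result or tractability threshold for choosing $\epsilon$ in equilibrium.

Several of our tools are borrowed. Strong regularity was introduced by Cole and Roughgarden (2014). The link between demand curvature and a monopolist's pass-through is classical (Bulow and Pfleiderer, 1983; Weyl and Fabinger, 2013), as is the possibility of chaos in optimizing models (Boldrin and Montrucchio, 1986). We produce oscillations by repeated folding, as Telgarsky (2015) does for neural networks. Extracting many bits from one real number appears in Bartlett, Maiorov and Meir (1998), encoding satisfiability in piecewise linear networks in Katz et al. (2017), and building gates from games in Daskalakis, Goldberg and Papadimitriou (2009). Our contribution is to build such gates from CLPR markets, with the privacy level as the only input, and to find exactly when they can amplify.

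## 2 Model and Preliminaries

A *market* has its own seller and advertiser, and is played in two periods.

1. The consumer privately learns a value $v\sim F$. The seller posts a price, and the consumer buys ($b=1$) or declines ($b=0$). Her type is high with probability $g(v)$ and low otherwise.
2. The advertiser sees a bit $\hat b$ that equals $b$ with probability $q=e^\epsilon/(1+e^\epsilon)$. He does not see the price. He prefers ad $A$ if his posterior on the high type exceeds $\eta\in(0,1)$, and ad $B$ if it is below $\eta$. The ads give the consumer direct utilities $u_A$ and $u_B$.

The bit $\hat b$ is $\epsilon$-differentially private. We usually parametrize privacy by
$$x=2q-1=\tanh(\epsilon/2).$$
Throughout, fix $\alpha\in(0,1]$ and $J=[\epsilon_{\min},\epsilon_{\max}]$ with $0<\epsilon_{\min}<\epsilon_{\max}<\infty$. The corresponding range of $x$ is $[x_{\min},x_{\max}]$. Implicit constants may depend on $\alpha$ and $J$.

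**Assumption 1.** In every market:

1. $F$ is supported on $[0,\bar v]$ with $\bar v\le1$, and has a piecewise continuous density $f$ that is positive on $(0,\bar v)$.
2. The virtual value $\phi(v)=v-(1-F(v))/f(v)$ satisfies $\phi(v')-\phi(v)\ge\alpha(v'-v)$ for $v<v'$.
3. The function $g$ is non-decreasing, and $u_A,u_B\in[-1,1]$.

A *network* is a finite acyclic arrangement of markets with a designated first market. Each ad leads to another market or to an exit of value $0$. The two ads may have the same destination. The consumer draws an independent value and type on entering each market, and her payoffs add up along her path. We write $N$ for the number of markets. The *depth* $n$ is the largest number of markets on a path.

If the two destinations have continuation values $V_A$ and $V_B$, put
$$W_A=u_A+V_A,\qquad W_B=u_B+V_B,\qquad \delta=W_A-W_B.$$
We call $\delta$ the *stake*. Given $W_A$ and $W_B$, the market is the CLPR game with parameter $\delta$. They assume $\delta>0$, and we allow $\delta\ge0$. An equilibrium of the network assigns to each market an equilibrium of this game, given the continuation values that the assignment generates.

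The advertiser may mix. Let $a_j$ be his probability of showing $A$ after $\hat b=j$. We require $a_0\le a_1$, as holds for all three strategies in CLPR. By (1) below, this is a tie-breaking convention: it restricts best responses only when both posteriors equal $\eta$. We identify equilibria that differ only in the action of the marginal consumer.

*Welfare* $U(\epsilon)$ is the consumer's expected total payoff. *Leakage* $L(\epsilon)$ is the mutual information between her type and $\hat b$ in the first market. It is at most the channel capacity $\mathrm{Cap}(\epsilon)=1-H(q)$, where $H$ is binary entropy.

**Definition 1.** A pair $\epsilon<\epsilon'$ in $J$ is a *welfare $\gamma$-reversal* if $U(\epsilon)\le U(\epsilon')-\gamma$. It is a *leakage $\gamma$-reversal* if $L(\epsilon)\ge L(\epsilon')+\gamma$. The number of reversals is the largest number of such pairs whose intervals $(\epsilon,\epsilon')$ are disjoint.

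Finally, define
$$\Lambda=(2/\alpha-1)\,x_{\max},\qquad \Lambda_+=\max\{1,\Lambda\}.$$
Since $e^\epsilon=(1+x)/(1-x)$, we have $\Lambda>1$ exactly when $\epsilon_{\max}>\epsilon^*$.

## 3 Equilibrium Analysis

We first solve one market with a given stake $\delta\ge0$. The gain from buying is increasing in $v$, so the consumer uses a cutoff.

### 3.1 Period 2

Fix the cutoff. Let $D=\Pr(b=1)$ and $\mu=\mathbb E\,g(v)$, and let $\Gamma\ge0$ be the covariance of $b$ with the indicator of the high type. By Bayes' rule, the posteriors after $\hat b=1$ and $\hat b=0$ are
$$r_1=\mu+\frac{x\Gamma}{\frac12+x(D-\frac12)},\qquad r_0=\mu-\frac{x\Gamma}{\frac12-x(D-\frac12)}. \tag{1}$$
They are continuous in the cutoff. As CLPR observe, each moves weakly away from $\mu$ as $x$ increases with the cutoff fixed.

### 3.2 Period 1

Buying raises the probability of ad $A$ by $x(a_1-a_0)$. It therefore carries an implicit *subsidy* $s=x(a_1-a_0)\delta$, and a price $p$ induces the cutoff $p-s$.

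**Lemma 1.** For each $s\ge0$ the seller has a unique optimal cutoff $v^*(s)$. It is non-increasing and $1/\alpha$-Lipschitz in $s$. Define
$$S(s)=\int_{v^*(s)}^{\bar v}(1-F(v))\,dv,\qquad \Phi(s)=S(s)-s/2.$$
All difference quotients of $\Phi$ lie in $[-\frac12,\frac1\alpha-\frac12]$.

*Proof.* A negative cutoff is worse than cutoff zero. On $[0,\bar v]$, profit is $(v+s)(1-F(v))$, with derivative $-f(v)(\phi(v)+s)$. Since $\phi$ is strictly increasing, the unique optimum is $v^*(s)=\inf\{v:\phi(v)\ge-s\}$, which is non-increasing in $s$.

If $s<s'$ and $v^*(s')<v<v'<v^*(s)$, then $\alpha(v'-v)\le\phi(v')-\phi(v)\le s'-s$. This proves the Lipschitz bound. The last claim follows from $0\le1-F\le1$. ∎

The consumer's payoff is what she would get by declining, plus her surplus from the option to buy:
$$V=W_B+\delta\,\bigl(qa_0+(1-q)a_1\bigr)+S(s). \tag{2}$$
In a *discriminatory* equilibrium, $(a_0,a_1)=(0,1)$, and this becomes
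$$V=\frac{W_A+W_B}{2}+\Phi(x\delta). \tag{3}$$

### 3.3 Existence and Uniqueness

Let $\bar s(x)$ be the smallest $s\ge0$ for which $r_0<\eta<r_1$ fails at the cutoff $v^*(s)$. Set $\bar s(x)=\infty$ if it never fails. By (1), $\bar s$ is non-decreasing in $x$.

**Lemma 2.** Put $e=\min\{\delta,\bar s(x)/x\}$. There is an equilibrium with subsidy $xe$ and consumer payoff
$$V=\begin{cases}W_B+e/2+\Phi(xe)&\text{if }\eta\ge\mu,\\ W_A-e/2+\Phi(xe)&\text{if }\eta<\mu.\end{cases} \tag{4}$$
At fixed $x\le x_{\max}$, changing each of $W_A,W_B$ by at most $\zeta$, while keeping $\delta\ge0$, changes $V$ by at most $\Lambda_+\zeta$.

*Proof.* If $\delta=0$, let the advertiser best respond to the cutoff $v^*(0)$. If $x\delta<\bar s$, discrimination is a best response to $v^*(x\delta)$. In both cases (4) holds.

Otherwise let $\rho=\bar s/(x\delta)\in[0,1]$ and consider the cutoff $v^*(\bar s)$. Suppose $\eta\ge\mu$. Then $r_0\le\eta$. Failure of the strict inequalities gives $r_1\le\eta$, since $r_0=\eta$ would force $\Gamma=0$ and $r_1=\eta$. If $\bar s>0$, continuity also gives $r_1\ge\eta$. Hence $(a_0,a_1)=(0,\rho)$ is a best response, and it generates the subsidy $\bar s$. If $\eta<\mu$, the symmetric argument applies to $(1-\rho,1)$. Substituting in (2) gives (4).

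Now view $V-W_B$ as a continuous function of $\delta$. For $\delta<\bar s/x$, its slope is $\frac12+x\Phi'(x\delta)\in[0,(1+\Lambda)/2]$. Beyond that point its slope is $0$ or $1$. Any change in $V$ therefore has the form $a\,\Delta W_A+(1-a)\,\Delta W_B$ with $0\le a\le(1+\Lambda_+)/2$. For such $a$ we have $|a|+|1-a|\le\Lambda_+$. ∎

Applying Lemma 2 backward from the exit defines the *canonical equilibrium*. A network is *admissible* if it satisfies Assumption 1 and this procedure produces only non-negative stakes, for every $\epsilon\in J$.

**Observation 1.** Suppose $\eta=\mu$, the function $g$ is not almost everywhere constant, and $v^*(x\delta)>0$. Then the market has a unique equilibrium, and it is discriminatory.

Indeed, every permitted advertising strategy gives a subsidy in $[0,x\delta]$ and hence an interior cutoff. Thus $\Gamma>0$ and $r_0<\eta<r_1$. Every market in our constructions satisfies these conditions. By backward induction, our networks have unique equilibria.

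## 4 Illustrations via an Example

Lemma 1 bounds the slope of consumer surplus. For small subsidies there is essentially no other restriction. All piecewise linear functions in this paper are continuous and have finitely many pieces.

**Lemma 3.** For each $0<k<1/\alpha$ there is $h_0>0$ with the following property. Let $\psi$ be piecewise linear on $[0,h_0]$, with $\psi(0)=0$ and slopes in $[0,k]$. Then some $F$ on $[0,1]$ satisfying Assumption 1 has
$$S(s)=S(0)+\psi(s)\quad\text{and}\quad v^*(s)\in[\tfrac14,\tfrac12]\qquad(0\le s\le h_0).$$
The constant $S(0)\le1/4$ does not depend on $\psi$.

The proof is in the Appendix. The lemma already bears on the functional form of the value of privacy, which CLPR discuss for their single market. With $\alpha=1$, equation (3) shows that discriminatory welfare is $\delta$-Lipschitz in $q$. Conversely, fix $0<\rho<1$ and take $\delta$ small enough. Every piecewise linear $\rho\delta$-Lipschitz function of $q$ is then, up to an additive constant, the welfare curve of such a market.

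**Amplification.** Take $\psi(s)=ks$. By (3), the value of the market is an affine function of $W_A$ and $W_B$, with weights
$$a=\tfrac12+x(k-\tfrac12)\qquad\text{and}\qquad 1-a.$$
Some $k<1/\alpha$ gives $a>1$ exactly when $\epsilon>\epsilon^*$. Improving ad $B$ then harms the consumer. It reduces the subsidy, and she loses more surplus in period 1 than she gains in period 2.

Take two such markets with the same two destinations, linked in opposite orders. The difference between their values is $2a-1>1$ times the difference between the values of the destinations.

**Folding.** Let $\alpha<1/2$ and consider two kinds of market. In the first, $\psi$ has slope $2$ on $[0,h_0/2]$ and slope $0$ afterward. In the second, these slopes are exchanged. Form layers containing one market of each kind. In both markets, ad $A$ leads to the next market of the first kind and ad $B$ to the next market of the second kind. Direct utilities are zero, except that $u_A=h_0$ in the last layer. By (3), the subsidies in successive layers, counted from the exit, satisfy
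$$s_{j+1}=2\tanh(\epsilon/2)\,\min\{s_j,\;h_0-s_j\}.$$
Backward induction iterates the tent map, and the regulator chooses its slope.

## 5 Reversals and the Complexity of Choosing ε

We now state the main results. Proofs are in the Appendix. Welfare and leakage refer to the canonical equilibrium.

### 5.1 The Threshold

Let $\pi_0=\max_p p(1-F(p))$ be the monopoly revenue in the first market. A *single-market solver* returns $\bar s(x)$, $S(s)$, and the joint law of the type and $b$ at cutoff $v^*(s)$, for a given market, $x$ and $s$. We count a solver call or an arithmetic operation, including a logarithm, as one step.

**Proposition 1.** Consider an admissible network with $N$ markets and depth $n$, and let $0<\gamma<1$.

1. The total variation of $U$ on $J$ is $O(n^2N\Lambda_+^n)$. There are $O(n^2N\Lambda_+^n/\gamma)$ welfare $\gamma$-reversals and $O(n^2N\Lambda_+^n/(\pi_0\gamma^2))$ leakage $\gamma$-reversals.
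2. Suppose $\epsilon_{\max}\le\epsilon^*$. Among $Q$ equally spaced values of $x$ in $[x_{\min},x_{\max}]$, one maximizing $U$ within $\gamma$ can be found in $\mathrm{poly}(N,1/\gamma,\log Q)$ steps. The same holds for $L$, with polynomial dependence on $1/\pi_0$ as well.

In the next result, a *catalog* is a list of primitives $(F,g,\eta,u_A,u_B)$. A network over a catalog is specified by its links and a catalog entry for each market.

**Proposition 2.** Suppose $\epsilon_{\max}>\epsilon^*$, and fix $0<\gamma<\mathrm{Cap}(\epsilon_{\min})$. There are a finite catalog and a constant $c>0$ for which the following hold. All the networks below are admissible, use this catalog, and have a unique equilibrium at every $\epsilon\in J$.

1. For all large $n$, some network of depth at most $n$, with at most $2n$ markets, has $2^{\Omega(n)}$ welfare $c$-reversals. At $2^{\Omega(n)}$ increasing privacy levels, its leakage is alternately at most $\gamma$ and equal to capacity.
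2. A 3-CNF formula can be transformed in polynomial time into a network such that:
   - if the formula is unsatisfiable, $U$ is strictly decreasing and $L\le\gamma$ throughout $J$;
   - if it is satisfiable, some $\epsilon\in J$ has $U(\epsilon)\ge U(\epsilon_{\min})+c$ and $L(\epsilon)=\mathrm{Cap}(\epsilon)$.
3. Finding a privacy level that maximizes $U$ within $c/3$ is NP-hard, even among $2^{O(n)}$ equally spaced rational values of $x$.

**Takeaway.** By Proposition 1, a single market has only $O(1/\gamma)$ welfare reversals of size $\gamma$. Composing markets increases this number at most polynomially up to $\epsilon^*$, and can increase it exponentially as soon as any larger level is allowed. In the latter case, even deciding whether privacy ever hurts the consumer is NP-hard.

### 5.2 The Exact Growth Rate

Let $R(n,\gamma)$ be the largest number of welfare $\gamma$-reversals among admissible networks of depth at most $n$ with at most $2n$ markets.

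**Proposition 3.** For every $\alpha\in(0,1]$ and every $J$,
$$\sup_{\gamma>0}\liminf_{n\to\infty}\bigl(1+R(n,\gamma)\bigr)^{1/n}=\sup_{\gamma>0}\limsup_{n\to\infty}\bigl(1+R(n,\gamma)\bigr)^{1/n}=\max\Bigl\{1,\Bigl(\frac2\alpha-1\Bigr)\tanh\frac{\epsilon_{\max}}2\Bigr\}.$$

**Takeaway.** The base of the exponential in Proposition 1 cannot be improved.

### 5.3 Monotone Hazard Rates

To *rescale* a market is to multiply its values and direct utilities by a common positive factor, keeping the dependence of type on the quantile of value. This preserves strong regularity.

**Proposition 4.** Let $\alpha=1$, let $J$ be arbitrary, and fix $0<\gamma<\mathrm{Cap}(\epsilon_{\min})$. Parts 1 and 2 of Proposition 2 hold, including admissibility and uniqueness, with two changes. Each market is a catalog entry rescaled by a factor between $2^{-O(n)}$ and $1$, and the welfare gap $c$ is $2^{-O(n)}$. The statements about leakage are unchanged.

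**Takeaway.** The hazard rate assumption controls welfare, but it does not control information. A very small change in continuation values can determine whether the purchase of a very cheap good reveals the consumer's type. Proposition 1 shows that an exponentially small $\pi_0$ is necessary for exponentially many such swings.

## 6 Concluding Remarks

Solving for equilibrium at a proposed privacy level and choosing a privacy level can differ greatly in difficulty. In our hard networks, the first task is one backward pass and the second encodes satisfiability. The boundary is the inequality $e^{-\epsilon}\ge1-\alpha$, which relates the privacy guarantee to the curvature of demand.

These are worst-case results. The distributions and links are designed for the purpose, and we do not claim that observed markets behave this way. The results show what a general method for setting $\epsilon$ must assume. We leave open whether a similar threshold exists when the consumer's type persists across markets, or when the seller selects among multiple equilibria.

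## A Appendix

### A.1 Proof of Lemma 3

Choose $D_0$ with $\max\{3/4,\alpha k\}<D_0<1$, and put $h_0=(1-D_0)/(8(k+1))$. On successive linear pieces of $\psi$, solve
$$v'(s)=-\frac{\psi'(s)}{D(s)},\qquad D'(s)=\frac{\psi'(s)}{v(s)+s},\qquad v(0)=\tfrac12,\quad D(0)=D_0.$$
While $v\ge1/4$, we have $D_0\le D\le D_0+4kh_0<1$ and $v\ge\frac12-\frac43kh_0>\frac14$. The solution therefore exists on all of $[0,h_0]$ and satisfies these bounds. Write $v_1=v(h_0)$ and $D_1=D(h_0)$.

Define $F$ on $[v_1,1/2]$ by $1-F(v(s))=D(s)$. This is consistent, because $v$ and $D$ are constant on the same pieces. Spread mass $D_0$ uniformly on $[1/2,1]$, and mass $1-D_1$ uniformly on $[0,v_1]$. The virtual value is as follows.

- On $(0,v_1)$, it is $2v-v_1/(1-D_1)\le-2v_1<-h_0$.
- On a piece with $\psi'>0$, the density is $-D'/v'=D/(v+s)$. Thus $\phi(v(s))=-s$ and $d\phi/dv=D/\psi'\ge D_0/k>\alpha$.
- On $(1/2,1)$, it is $2v-1>0$.

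So $\phi$ has slope at least $\alpha$ on each piece, and all its jumps are upward. Taking the density right-continuous gives Assumption 1. For each $s\in[0,h_0]$, the function $\phi+s$ changes sign at $v(s)$, so $v^*(s)=v(s)$. Finally, $S'=-Dv'=\psi'$ and $S(0)=D_0/4$. ∎

### A.2 Proof of Proposition 1

By (2), $W_B\le V\le W_A+1$. A market whose longest path to the exit contains $j$ markets therefore has value in $[-j,2j]$. Hence every stake is at most $3n$.

For market $i$, put $\sigma_i(x)=\min\{\bar s_i(x),3n\}$, and define
$$\tau(x)=nx+\sum_i\sigma_i(x).$$
This function is non-decreasing and takes values in $[0,4nN]$. Fix $x<x'$ in the permitted range, and write $\Delta$ for differences between these two levels.

First hold $W_A$ and $W_B$ fixed in market $i$. Its subsidy $s=\min\{x\delta,\sigma_i(x)\}$ satisfies
$$|\Delta s|\le3n\Delta x+\Delta\sigma_i\le3\Delta\tau.$$
Since $e=s/x\le3n$, we also have $|\Delta e|\le(|\Delta s|+3n\Delta x)/x_{\min}$. By (4) and Lemma 1, the value changes by at most $C\Delta\tau$, where $C$ depends only on $\alpha$ and $J$.

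Now let continuation values change as well. Let $E_j$ be the largest value of $|\Delta V|$ among markets whose paths to the exit contain at most $j$ markets, with $E_0=0$. Lemma 2 gives $E_j\le\Lambda_+E_{j-1}+C\Delta\tau$. Thus every market satisfies
$$|\Delta V|\le Cn\Lambda_+^n\,\Delta\tau. \tag{5}$$
Summing over disjoint intervals proves the bounds for welfare.

For leakage, consider the first market. Its stake changes by at most twice the bound in (5), so its subsidy changes by $O(n\Lambda_+^n\Delta\tau)$. Each $v\in(0,v^*(0))$ is the optimal cutoff for the subsidy $-\phi(v)\ge0$. The corresponding price is $(1-F(v))/f(v)$. It is at least the corresponding profit, which is at least $\pi_0$. Hence $f\le1/\pi_0$ on this interval, and Lemma 1 gives $|\Delta D|\le|\Delta s|/(\alpha\pi_0)$.

The joint law of the type and $\hat b$ changes by at most $|\Delta D|+|\Delta q|$ in total variation. The mutual information of two bits is $\frac12$-Hölder in their joint law, because $p\log p$ is $\frac12$-Hölder on $[0,1]$. Consequently,
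$$|\Delta L|^2=O\bigl(n\Lambda_+^n\,\Delta\tau/\pi_0\bigr). \tag{6}$$
Summing over reversals completes part 1.

For part 2, $\Lambda_+=1$. Fix $\zeta>0$ and start a block at the first grid point. Use binary search to find the last grid point at which $\tau$ exceeds its value at the start of the block by at most $\zeta$. Start a new block at the next grid point, and repeat. There are at most $1+4nN/\zeta$ blocks, each found in $O(N\log Q)$ steps.

Evaluate the network by (4) at the start of each block, and return the best of these points. By (5), $\zeta=\gamma/(Cn)$ suffices for welfare. By (6), a small constant multiple of $\pi_0\gamma^2/n$ suffices for leakage. ∎

### A.3 Markets as Gates

Fix $\ell$ with $\frac14\le\ell<\frac1\alpha-\frac12$. A *rule* consists of a number $d\ge0$ and a piecewise linear function $\Psi$ on $[0,\infty)$ with slopes in $[-\frac12,\ell]$. It acts on two numbers by
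$$[\Psi,d](Y_A,Y_B)=\frac{Y_A+Y_B}2+\Psi\bigl(x(d+Y_A-Y_B)\bigr).$$

**Lemma 4.** Fix finitely many rules and a bound $M'$. For all sufficiently small $h>0$, each rule is implemented by a market in the following sense. If the destinations have values $hY_A$ and $hY_B$, with $0\le d+Y_A-Y_B\le M'$, then the market has a unique equilibrium and value $h\,[\Psi,d](Y_A,Y_B)$. The market does not depend on $x$.

*Proof.* Apply Lemma 3 with $k=\ell+\frac12$ and
$$\psi(s)=s/2+h\bigl(\Psi(s/h)-\Psi(0)\bigr).$$
Take $g(v)=v$ and $\eta=\mu$. Choose the direct utilities so that
$$u_A-u_B=hd,\qquad (u_A+u_B)/2=h\Psi(0)-S(0).$$
For small $h$, both lie in $[-1,1]$ and $hM'\le h_0$. Observation 1 gives uniqueness, and (3) gives the value. ∎

We now measure continuation values in units of $h$. A *wire carrying $y$* is a pair of destinations with values $y$ and $-y$. Two copies of the exit form a wire carrying $0$. We use three operations, each built from layers of two markets.

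**Averaging.** Given wires carrying $y,y'\in[0,1]$, apply $[0,1]$ to $(y,y')$ and to $(-y,-y')$. The result is a wire carrying $(y+y')/2$. The stakes lie in $[0,2]$.

**Applying a function.** Let $\Psi$ be piecewise linear and $\frac14$-Lipschitz, and let $y\ge0$. Apply $[\Psi,0]$ and $[-\Psi,0]$ to $(y,-y)$. The result is a wire carrying $\Psi(2xy)$. Both stakes equal $2y$. In particular, $\Psi\equiv1$ produces a wire carrying $1$ from the exit.

**Amplifying.** Suppose $2\ell>1$. Fix an integer $m\ge1$ and put $M=(2\ell)^m$. Given values $(o+y,o-y)$ with $0\le y\le M$, apply $[s\mapsto\ell s,\,2M]$ to them in both orders. The stakes are $2M\pm2y\in[0,4M]$, and the new values are
$$o+2\ell Mx\pm2\ell xy.$$
Start from a wire carrying $y\in[0,1]$ and do this $m$ times. The common offset is then $2m\ell Mx$. To remove it, apply $[s\mapsto-s/2,\,4m\ell M]$ to $(Y,Y)$ for each of the two resulting values $Y$. These $m+1$ layers produce a wire carrying $(2\ell x)^my$.

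**Lemma 5.** Fix $x_0\in(0,1)$ and $K\ge1$, and put $\kappa=x_0/(2K)$. Let $G:[0,\infty)\to[0,1]$ be piecewise linear and $K$-Lipschitz. For input wires carrying $y,y'\in[0,1]$, put
$$t=\frac{x}{x_0}\cdot\frac{y+y'}2.$$

1. Two layers produce a wire carrying $\kappa G(t)$.
2. If $2\ell x_0>1$, let $m=\lceil\log(4K/x_0^2)/\log(2\ell x_0)\rceil$. Then $m+4$ layers produce a wire carrying $\min\{1,\lambda(x)G(t)\}$, where $\lambda$ is continuous and positive, and $\lambda(x)\ge1$ for $x\ge x_0$.

In both cases the stakes are non-negative and bounded independently of $x,y,y'$.

*Proof.* Average the inputs, then apply $\Psi(s)=\kappa G(s/(2x_0))$, which is $\frac14$-Lipschitz. This proves part 1.

For part 2, amplify the result with parameter $m$, then apply $\Psi(s)=\min\{1,s/4\}$. This gives the stated output with $\lambda(x)=\kappa x(2\ell x)^m/2$. The function $\lambda$ is increasing, and the choice of $m$ gives $\lambda(x_0)\ge1$. The bounds on stakes follow from the three operations. ∎

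We call the construction in part 2 a *$G$-gate*. A gate with one input uses that input twice. We will use only the following properties.

> **(∗)** The output lies in $[0,1]$ and is continuous in $x$ and the inputs. It equals $0$ when $G(t)=0$. It equals $1$ when $G(t)=1$ and $x\ge x_0$.

A finite family of functions $G$ needs finitely many rules and one bound on stakes, however many gates are connected. By Lemma 4, a single $h$ and a single finite catalog implement every circuit of these gates.

### A.4 The First Market

**Lemma 6.** Fix $\gamma>0$ and $\theta\in(0,1]$. Suppose a destination has value $\theta z$ with $z\in[0,1]$. There is a market with monotone hazard rate, linked to that destination and to the exit, with a non-negative stake and a unique equilibrium for every $\epsilon\in J$. It satisfies:

1. If $z=1$, then $U\ge\theta$ and $L=\mathrm{Cap}(\epsilon)$.
2. If $z=0$, then $L\le\gamma$ and $U=U_0(\epsilon)\le3\theta/4$, where $U_0$ is strictly decreasing on $J$.

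The markets for different $\theta$ are rescalings of one another.

*Proof.* Put $\beta=1/\ln2>1$, and define $F_0$ on $[0,2]$ by
$$1-F_0(v)=\begin{cases}2^{-v^\beta}&0\le v\le1,\\(2-v)/2&1\le v\le2.\end{cases}$$
Its hazard rate is $v^{\beta-1}$ on the first piece and $1/(2-v)$ on the second, so it is increasing. On $(0,1]$ its virtual value is $\phi_0(v)=v-v^{1-\beta}$. Thus the monopoly price is the median, $1$. As $v\downarrow0$, we have $\phi_0(v)\to-\infty$ and $\phi_0'(v)\to\infty$. The optimal cutoff is therefore positive at every subsidy, and tends to zero as the subsidy grows.

Let $w=\omega\theta$, with $0<\omega\le1/8$ chosen below. Take $F(v)=F_0(v/w)$, $g(v)=\mathbf 1\{v\ge w\}$ and $\eta=1/2$. Ad $A$ has utility $\theta$ and leads to the exit. Ad $B$ has utility $0$ and leads to the given destination. The stake is $\theta(1-z)\ge0$, and Observation 1 applies.

If $z=1$, the subsidy is zero. The purchase bit is uniform and equals the indicator of the high type, so $L=1-H(q)$. Also $U=\theta+S(0)\ge\theta$.

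If $z=0$, the subsidy in units of $w$ is at least $x_{\min}/\omega$. Choose $\hat v\in(0,1)$ such that $H(F_0(\hat v))\le\gamma$ and $\phi_0'\ge4$ on $(0,\hat v]$. Then choose $\omega$ so small that the cutoff is at most $\hat vw$ throughout $J$. This choice does not depend on $\theta$. Leakage is at most the entropy of $b$, and hence at most $\gamma$. Welfare is
$$U_0=\theta(1-x)/2+S(x\theta)\le\theta/2+2w\le3\theta/4.$$
At these subsidies $S$ has slope at most $1/4$, so $U_0$ is strictly decreasing. ∎

### A.5 Proof of Proposition 2

Since $\Lambda>1$, we can choose rational $\ell<1/\alpha-1/2$ and rational $x_0,x_1$ with
$$2\ell x_0>1,\qquad x_{\min}\le x_0<x_1\le\min\{x_{\max},1.1\,x_0\}.$$
Call $[x_0,x_1]$ the *window*. Let $G_{\rm src}$ be the triangular function supported on $[1,x_1/x_0]$, with value $1$ at the midpoint. Apply its gate to the constant wire $1$, and call the output $y_1(x)$. By (∗), $y_1$ vanishes outside the interior of the window and equals $1$ at its midpoint.

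We build two circuits from $y_1$. In each, we attach the market of Lemma 6, with $\theta=h$, to the positive side of the output wire $z$. Put $c=h/4$. Admissibility and uniqueness follow by backward induction from Lemmas 4–6.

**Part 1.** Let $K\ge10$ be an even integer that is at least the Lipschitz constant of $G_{\rm src}$. For $i=0,\dots,K$, let $G_{\rm saw}(i/K)$ be $0$ if $i$ is even and $1$ if $i$ is odd. Interpolate linearly, and set $G_{\rm saw}=0$ beyond $1$.

Say that a wire *alternates $r$ times* if it takes the values $0,1,0,\dots$ at $r+1$ increasing points of the window. Feed such a wire into a $G_{\rm saw}$-gate. Between consecutive points, $t$ moves continuously between $0$ and a value at least $1$. By the intermediate value theorem, we can choose points in between at which it takes the values $i/K$, $0<i<K$, in order. By (∗), the output alternates $K$ times on this interval, starting and ending at $0$. So it alternates $Kr$ times in total.

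The wire $y_1$ alternates twice. After $j$ sawtooth gates, the output $z$ alternates $2K^j$ times. By Lemma 6, each move from $z=0$ to $z=1$ is a welfare $c$-reversal, and leakage alternates as claimed. The network has at most two markets per layer, and
$$\text{depth at most }2+(j+1)(m+4),\qquad\text{at least }K^j\text{ welfare }c\text{-reversals}. \tag{7}$$

**Part 2.** Let $T_{[a,b]}$ equal $1$ on $[a,b]$, vanish outside $(a-0.1,b+0.1)$, and be linear on the two remaining intervals. We use five more gates.

| Gate | Function |
|---|---|
| FOLD | $T_{[0.3,\,0.7]}$ |
| FALSE | $T_{[0.2,\,0.3]}$ |
| TRUE | $T_{[0.7,\,0.8]}$ |
| OR | $T_{[0.5,\,1.1]}$ |
| AND | $T_{[1,\,1.1]}$ |

Given a formula on $\nu$ variables, put $y_{i+1}=\mathrm{FOLD}(y_i)$ for $i\le\nu$. Represent variable $i$ by $\mathrm{TRUE}(y_i)$ and its negation by $\mathrm{FALSE}(y_i)$. Combine these literal wires by binary OR and AND gates according to the formula, and call the output $z$. The number of markets is linear in the size of the formula.

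*If $z(x)>0$ for some $x$, the formula is satisfiable.* All five functions vanish at $0$. Hence $z=0$ outside the window, and we may assume $1\le x/x_0\le1.1$.

A positive OR output requires a positive input. A positive AND output requires $t>0.9$, so its inputs sum to more than $1.8/1.1>1$, and both are positive. Therefore each clause contains a positive literal wire. The functions TRUE and FALSE have disjoint supports, so the wires of a literal and its negation are never both positive. The positive literals extend to a satisfying assignment.

*If the formula is satisfiable, $z(x)=1$ for some $x$.* Fix a satisfying assignment. We construct nested closed intervals $I_1\supseteq\dots\supseteq I_{\nu+1}$ such that $y_i$ takes both values $0$ and $1$ on $I_i$. Let $I_1$ be the window.

On $I_i$, the continuous function $t=(x/x_0)y_i$ takes the value $0$ and a value at least $1$. It therefore maps some closed subinterval onto $[0.2,0.3]$, and another onto $[0.7,0.8]$. Let $I_{i+1}$ be the first if variable $i$ is false, and the second if it is true. The chosen literal wire equals $1$ throughout $I_{i+1}$. FOLD takes the values $0$ and $1$ at the endpoints of either target interval, so the induction continues.

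On $I_{\nu+1}$, all true literals carry $1$. An OR gate with an input equal to $1$ has $t\in[0.5,1.1]$. An AND gate with both inputs equal to $1$ has $t\in[1,1.1]$. Each outputs $1$, so $z=1$.

In all cases $z(x_{\min})=0$. Lemma 6 now gives both assertions of part 2. Parts 1 and 2 use seven kinds of gate in total, so one catalog serves for both.

**Part 3.** Every market above has $\eta=\mu$. By (1), its $\bar s$ does not depend on $x$. Thus $\Delta\tau=n\Delta x$ in (5), and $U$ is $2^{O(n)}$-Lipschitz in $x$.

For a satisfiable formula, an equally spaced rational grid of $2^{O(n)}$ points in the window therefore contains a point with $U\ge h-c/3$. Any grid point within $c/3$ of the grid optimum has $U>3h/4$, and so has $z>0$ by Lemma 6. For an unsatisfiable formula, $z$ is identically zero.

All rules have rational coefficients, and bit lengths grow additively from layer to layer. So $z$ can be evaluated exactly at a rational $x$ in polynomial time. Evaluating it at a near-optimal grid point decides satisfiability. ∎

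### A.6 Proof of Proposition 3

Proposition 1 gives $R(n,\gamma)=O(n^3\Lambda_+^n/\gamma)$. This proves the upper bound and settles the case $\Lambda\le1$.

Suppose $\Lambda>1$. In (7), $c$ does not depend on $j$, so
$$\liminf_{n\to\infty}R(n,c)^{1/n}\ge K^{1/(m+4)},\qquad m=\left\lceil\frac{\log(4K/x_0^2)}{\log(2\ell x_0)}\right\rceil.$$
As $K\to\infty$, the lower bound tends to $2\ell x_0$. The constant $c$ changes with $K$, which the supremum over $\gamma$ permits. Letting $\ell\uparrow1/\alpha-1/2$ and $x_0\uparrow x_{\max}$ gives $\Lambda$. ∎

### A.7 Proof of Proposition 4

Take $\ell=1/4$ and any rational window in $[x_{\min},x_{\max}]$ with $x_0<x_1\le1.1\,x_0$. Use the circuits of Section A.5, with a common Lipschitz bound $K$.

Arrange each circuit in levels, with the constant wire at level $0$ and both inputs of each gate on the preceding level. The sawtooth circuit already has this form. In the formula circuit, delay literal wires and later wires by inserting gates $\mathrm{OR}(y,y)$. This has polynomial cost, and the correctness proof treats them like any other OR gates.

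Implement each gate by part 1 of Lemma 5. Its rules have slopes in $[-\frac14,\frac14]$, so Lemma 4 implements them with $\alpha=1$. Rescale the markets at level $j\ge1$ by $\kappa^{j-1}$. Rescaling a market and its continuation values multiplies its value by the same factor. Thus inputs with values $\pm h\kappa^{j-1}y$ and $\pm h\kappa^{j-1}y'$ produce an output with values $\pm h\kappa^jG(t)$.

Measured in the unit $h\kappa^j$ of its own level, the output is exactly $G(t)$, so (∗) holds. If the last level is $r$, attach the market of Lemma 6 with $\theta=h\kappa^r$. The arguments for parts 1 and 2 in Section A.5 now apply with $c=\theta/4$. Since $r\le n$, all rescaling factors and the welfare gap are at least $2^{-O(n)}$. The leakage conclusions of Lemma 6 do not depend on $\theta$. ∎
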